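# Exact Hough Transform over Digital Straight Lines with Tuned Slopes in $n^{7/3}\,\mathrm{polylog}\,n$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for the Hough (discrete Radon) transform sum an image along patterns that are only approximately straight. For true digital straight lines with $n$ evenly spread slopes on an $n\times n$ image, the best published bound is $O(n^{8/3})$ operations. This paper lowers the exponent to $7/3$ for arbitrary image size, provided that the algorithm may move each prescribed slope by less than $\lambda/n$, where $\lambda>0$ is any constant. The sums along the digital lines with these tuned slopes are computed exactly, in $O(n^{7/3}\log^5 n)$ additions, subtractions and multiplications by precomputed constants. For integer images with polynomially bounded values, the same exponent holds in bit operations, with all precomputation included. When the slopes must be exactly $t/N$, where $N=\Theta(n)$ is a power of two, a second algorithm takes $O(n^{2.488})$ operations.

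## 1. Introduction

The Hough transform (HT) assigns to each line of a discrete family the sum of the image values along it. Introduced for finding particle tracks [1], it now serves both as a line detector and as a discretization of the Radon transform in tomography. An $n\times n$ image calls for $\Theta(n)$ slopes and $\Theta(n)$ intercepts, so direct summation takes $\Theta(n^3)$ operations.

Brady and Yong [2] reduced this cost to $\Theta(n^2\log n)$ for power-of-two sizes. Kazimirov, Nikolaev, Rybakova and Terekhin [3] extended their algorithm to arbitrary sizes with the same asymptotic complexity and accuracy. These algorithms gain speed by bending the lines, with a deviation that grows like $\log n$. It is natural to ask what the transform costs when no bending is allowed, so that every pattern is the digitization of an actual line. The best published answer we know of is $O(n^{8/3})$ [9].

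In this paper we keep the lines straight and instead use the freedom in choosing their slopes. For any $n$ and any fixed $\lambda>0$, we tilt each line by less than $\lambda$ pixels over the image width and compute the resulting transform exactly in $n^{7/3}\log^{O(1)}n$ operations (Theorems 1 and 2). The tuned slopes have the form $(p+v)/q$, where $p$ and $q$ are integers and $q$ is of order $n^{1/3}$. Only $O(n^{1/3}\log n)$ values of $v$ are needed, and all lines with the same $v$ share one pass over the image.

We also treat the equispaced slopes $t/N$ with $N$ a power of two, and obtain the exponent $97/39<2.488$ (Theorem 3). For $n=2^k+1$ these are the standard slopes $t/(n-1)$. Unlike the summation schemes in [2, 3, 9], our algorithms use subtraction and multiplication by constants.

Section 3 describes the main algorithm, Section 4 contains the proofs, and Section 5 discusses the scope of the results.

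## 2. Related works

The accuracy of an HT algorithm is measured by its orthotropic error, the largest vertical distance between a pattern and its line. Karpenko and Ershov [4] showed that it equals $\frac16\log_2 n+O(1)$ for the Brady-Yong patterns. The $FHT2DT$ algorithm [3] keeps this upper bound for every $n$. In 2025, Kazimirov and Nikolaev [6] developed Brady's superpixel idea [5] into the $FHT2SP$ algorithm, which has error below $1/2+\lambda$ and takes $O(n^2\log^3 n)$ summations for fixed $\lambda$. None of these algorithms guarantees that a pattern is a digital straight segment [7].

In 2018, Khanipov [8] studied the classical HT, that is, summation along a sufficiently dense family of $\Theta(n^2)$ digital straight lines. He obtained $O(n^3/\log n)$ additions for the slopes $t/(n-1)$. In 2023, Nikolaev *et al.* [9] reached $O(n^{8/3})$ with the $ASD2$ algorithm. Khanipov also proved an $\Omega(n^2\log n)$ lower bound for additions alone and asked what changes when subtraction is allowed [10].

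Another line of work uses the Fourier transform. The reduction to one matrix per vertical frequency appears in Beylkin [11]. Trigonometric interpolation of the image gives an $O(n^2\log n)$ transform [12], but its outputs are not sums of pixels along digital lines. Rounding a line to the grid creates slowly decaying aliases, as discussed by Rim [13], and an exact algorithm must account for all of them. Exact sums along rational directions are the subject of the Mojette transform [14], which corresponds to the case $v=0$ of our construction.

We borrow four general tools: Taylor evaluation of trigonometric sums [15], the bivariate multipoint evaluation method of van der Hoeven and Lecerf [16], Bluestein's identity [17], and fast rectangular matrix multiplication [18]. The new ingredients are the grouping of slopes by the offset $v$ and the symmetry used in Theorem 3.

## 3. Algorithm description

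We write $\mathbb Z_n=\{0,\dots,n-1\}$, $[y]=\lfloor y+1/2\rfloor$, $\{y\}=y-\lfloor y\rfloor$ and $e(y)=\exp(2\pi\mathrm i y)$. Let $I$ be an image of width $n\ge2$ and height $h$. Its *exact HT* with slopes $\alpha_t$ is

$$J(t,s)=\sum_{x\in\mathbb Z_n} I\big(x,\ (s+[\alpha_t x])\bmod h\big),\qquad s\in\mathbb Z_h. \tag{1}$$

As in [3], the lines wrap around vertically. Zero padding removes the wrapping, and reflections of the image give the other ranges of directions.

A *linear algorithm* is a fixed sequence of additions, subtractions and multiplications by complex constants that do not depend on the image. Its complexity is the number of these operations. The preparation of constants and indices is counted only in the bit bound of Theorem 2.

The algorithm $EHT$ (Exact HT) has two stages. The first does not look at the image. It receives target slopes $\tau_t$, $t\in\mathbb Z_n$, for example $\tau_t=t/(n-1)$, and replaces each by a nearby slope $(p+v)/q$.

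**Algorithm 1.** $Tune$

1. **Input:** a real number $\tau$, an integer $\kappa\ge1$.
2. **Output:** integers $p,q$ and a rational number $v$.
3. Find the least $b\in\{1,\dots,\kappa\}$ with $\big|2b\tau-[2b\tau]\big|\le1/\kappa$.
4. $a\leftarrow[2b\tau]$, $\ \sigma\leftarrow2b\tau-a$, $\ \ell\leftarrow\lfloor\kappa/b\rfloor$.
5. **If** $\kappa\ell|\sigma|>1$, **then** $i\leftarrow\lceil\log_2(\kappa\ell|\sigma|)\rceil$ and $\ell\leftarrow\lfloor2^i/(\kappa|\sigma|)\rfloor$.
6. $p\leftarrow a\ell$, $\ q\leftarrow2b\ell$, $\ v\leftarrow\lfloor\kappa^2\ell\sigma\rfloor/\kappa^2$.

The number $b$ exists by Dirichlet's approximation theorem. Line 5 moves $\kappa\ell|\sigma|$ next to a power of two, which keeps the set of possible offsets $v$ small.

The second stage processes one vertical frequency $\theta\in[0,1)$ at a time. For a positive integer $q$ and $j\in\mathbb Z_q$, put

$$\omega_{q,j}=\frac{\theta+j}{q},\qquad c_{q,j}=\frac1q\sum_{r\in\mathbb Z_q}e(-r\,\omega_{q,j}).$$

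Thus $0\le\omega_{q,j}<1$ and $|c_{q,j}|\le1$. With a vector $f\in\mathbb C^n$ and an offset $v$ we associate the Laurent polynomial

$$F_v(X,W)=\sum_{x\in\mathbb Z_n}f(x)\,X^xW^{\lfloor vx\rfloor}.$$

**Algorithm 2.** $EHT$

1. **Input:** image $I$, targets $\tau_t$, tolerance $\lambda$, function $Evaluate\in\{Evaluate_A,Evaluate_T\}$.
2. **Output:** slopes $\alpha_t$ and the Hough image $J$.
3. $\kappa\leftarrow\lceil(n/\lambda)^{1/3}\rceil$.
4. For all $t$: $\langle p_t,q_t,v_t\rangle\leftarrow Tune(\tau_t,\kappa)$ and $\alpha_t\leftarrow(p_t+v_t)/q_t$.
5. By the fast Fourier transform (FFT), compute $f_\theta(x)=\sum_yI(x,y)e(-\theta y)$ for $\theta=k/h$, $k\in\mathbb Z_h$.
6. **For** each $\theta$ and each distinct value $v$ among the $v_t$:
   - (a) With $f=f_\theta$, call $Evaluate$ to find $F_v$ at all points $\big(e(p_t\omega_{q_t,j}),\,e(\omega_{q_t,j})\big)$ with $v_t=v$ and $j\in\mathbb Z_{q_t}$.
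   - (b) For each $t$ with $v_t=v$, writing $p=p_t$ and $q=q_t$, set
$$\widehat J_\theta(t)\leftarrow\sum_{j\in\mathbb Z_q}c_{q,j}\;e(q\,\omega_{q,j}/2)\;F_v\big(e(p\,\omega_{q,j}),\,e(\omega_{q,j})\big). \tag{2}$$
7. By the FFT, compute $J(t,s)=\frac1h\sum_\theta\widehat J_\theta(t)\,e(\theta s)$.

The function $Evaluate_A$ is algebraic and has no error. It is constructed in Lemma 1 below.

The function $Evaluate_T$ is simpler and uses Taylor expansions with $K$ terms. Let $L$ be the power of two in $[n,2n)$. With $K^2$ FFTs it builds the tables

$$T_{a,b}(u)=\sum_{x\in\mathbb Z_n}f(x)\,(x/L)^a\,\{vx\}^b\,e(ux/L),\qquad a,b\in\mathbb Z_K,\quad u\in\mathbb Z_L.$$

For a point $(e(p\omega),e(\omega))$ it writes $L\omega(p+v)=u+\rho$ with $u\in\mathbb Z$ and $0\le\rho<1$, and returns

$$\sum_{a,b\in\mathbb Z_K}\frac{(2\pi\mathrm i\rho)^a}{a!}\,\frac{(-2\pi\mathrm i\omega)^b}{b!}\;T_{a,b}(u\bmod L). \tag{3}$$

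For integer images, a final rounding removes the truncation error.

## 4. Theoretical analysis of complexity and accuracy

We first construct $Evaluate_A$. After a change of variables, the argument follows the method of van der Hoeven and Lecerf [16]. We prove the version that we need.

**Lemma 1. For a fixed real $v$ and a fixed finite set $S\subset(\mathbb C\setminus\{0\})^2$, a linear algorithm computes the values of $F_v$ on $S$ from $f$ in $O((n+|S|)\log^4 n)$ operations.**

*Proof.* By splitting $S$ into groups, we may assume $|S|\le n$.

*Change of variables.* The norm $\|(a,b)\|=|b|+n|a+bv|$ has a unit ball of area $2/n$, and it is at least $1$ on nonzero integer vectors. In the plane, the successive minima of a norm are attained on a lattice basis. By Minkowski's second theorem [19], $\mathbb Z^2$ therefore has a basis $(a_1,b_1),(a_2,b_2)$ whose norms satisfy $\nu_1\nu_2\le2n$. For $x\in\mathbb Z_n$ and $k=1,2$,

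$$\big|a_kx+b_k\lfloor vx\rfloor\big|=\big|(a_k+b_kv)x-b_k\{vx\}\big|\le\nu_k.$$

Make the invertible substitution $(X,W)\mapsto(X^{a_1}W^{a_2},X^{b_1}W^{b_2})$ and replace $S$ by its preimage. Up to a monomial factor, $F_v$ becomes a polynomial whose exponents lie in a box with a corner at the origin. This box has at most $(2\nu_1+1)(2\nu_2+1)\le18n$ integer points.

*Halving step.* Let $\mathcal H(m)$ be the span of the monomials $X^iW^j$ with $i,j\ge0$ and $(i+1)(j+1)\le m$. Suppose that $m$ is a power of two and $|S|\le m/32$. We claim that $O(m\log^3m)$ operations turn any element of $\mathcal H(2m)$ into an element of $\mathcal H(m)$ with the same values on $S$.

Group the monomials by the least power of two $d_1\ge i+1$. This gives $O(\log m)$ pieces, each supported on $i<d_1$, $j<d_2$, where $d_1d_2=4m$. Consider one piece. By symmetry, assume $d_1\ge d_2$.

At least $m/16>|S|$ monomials satisfy $i<d_1/8$ and $j<d_2/8$. Hence some nonzero combination $B$ of them vanishes on $S$. Order the monomials by the weight $i+jd_1/d_2$, breaking ties by $j$. Normalize $B$ so that its leading term is $X^{i_0}W^{j_0}$, and replace the piece by its remainder under long division by $B$. The values on $S$ do not change.

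The piece has weight below $2d_1$, and division never increases the weight. So every monomial that occurs has $i+1\le2d_1$ and $j+1\le2d_2$. A monomial of the remainder is not divisible by $X^{i_0}W^{j_0}$, so it also has $i+1\le d_1/8$ or $j+1\le d_2/8$. Thus $(i+1)(j+1)\le d_1d_2/4=m$.

To divide quickly, give each monomial of weight below $2d_1$ the number $2d_2(i+jd_1/d_2)+j$. This numbering is additive, injective and order-preserving, with values below $16m$. Long division becomes the recurrence

$$r_k=\varphi_k-\sum_{d\ge1}\beta_d\,\chi_{k+d}\,r_{k+d},\qquad k=16m-1,\dots,0.$$

Here $\varphi_k$ are the coefficients of the piece, and $\beta_d$ is the coefficient of $B$ numbered $d$ below the leading one. The fixed number $\chi_k$ is $1$ if $k$ numbers a multiple of $X^{i_0}W^{j_0}$, and $0$ otherwise. The remainder has coefficients $(1-\chi_k)r_k$.

Solve the upper half of the range recursively, subtract its contribution from the lower half by one FFT convolution, and then solve the lower half. This takes $O(m\log^2m)$ operations per piece, which proves the claim.

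*Recursion.* Start with the power of two $m\in[32n,64n)$. Apply the halving step, split $S$ in two, and recurse on both parts until $m=32$. The cost satisfies $C(m)\le2C(m/2)+O(m\log^3m)$, so $C(m)=O(m\log^4m)$. $\square$

**Theorem 1. Let $n\ge2$ and $1/n\le\lambda\le1$, and let $\tau_0,\dots,\tau_{n-1}$ be any real numbers. The slopes chosen by $EHT$ satisfy $0\le\tau_t-\alpha_t<\lambda/n$. With $Evaluate_A$, it is a linear algorithm that computes the exact HT (1) with these slopes for every complex $n\times h$ image in**

$$O\big(\lambda^{-1/3}\,h\,n^{4/3}\log^5n+nh\log h\big)$$

**operations. For $h=n$ and fixed $\lambda$, this is $O(n^{7/3}\log^5n)$.**

*Proof.* *The slopes.* Consider one call of $Tune$. The initial value $\ell_0=\lfloor\kappa/b\rfloor$ satisfies $\kappa/2<b\ell_0\le\kappa$. If the condition in line 5 holds, then $\ell_0\le2^i/(\kappa|\sigma|)<2\ell_0$. So in all cases $\ell_0\le\ell<2\ell_0$, and

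$$\kappa<q<4\kappa.$$

Since $q\tau=p+\ell\sigma$, we obtain

$$0\le\tau-\frac{p+v}{q}=\frac{\ell\sigma-v}{q}<\kappa^{-3}\le\frac\lambda n.$$

*The offsets.* If the condition in line 5 fails, set $i=0$. Since $\kappa|\sigma|\le1$, in both cases the final value of $\ell$ satisfies

$$2^i-1\le\kappa\ell|\sigma|\le2^i,\qquad0\le i\le\lceil\log_2\kappa\rceil.$$

Thus $\ell\sigma$ lies in one of at most $2(\log_2\kappa+2)$ fixed intervals of length $1/\kappa$. Each interval gives at most $\kappa+2$ values of $v$. The set $V$ of all offsets therefore satisfies

$$|V|\le2(\kappa+2)(\log_2\kappa+2). \tag{4}$$

*Correctness.* For every integer $m$,

$$\sum_{j\in\mathbb Z_q}c_{q,j}\,e(m\,\omega_{q,j})=\sum_{r\in\mathbb Z_q}e\Big(\theta\,\frac{m-r}{q}\Big)\cdot\frac1q\sum_{j\in\mathbb Z_q}e\Big(j\,\frac{m-r}{q}\Big)=e\big(\theta\lfloor m/q\rfloor\big), \tag{5}$$

because only $r=m\bmod q$ contributes. Next, let $\alpha=(p+v)/q$. Since $px$ and $q/2$ are integers,

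$$[\alpha x]=\Big\lfloor\frac{px+vx+q/2}{q}\Big\rfloor=\Big\lfloor\frac{px+\lfloor vx\rfloor+q/2}{q}\Big\rfloor. \tag{6}$$

Apply (5) with $m=px+\lfloor vx\rfloor+q/2$, multiply by $f_\theta(x)$ and sum over $x$. By (6), the value computed in (2) is

$$\widehat J_\theta(t)=\sum_{x\in\mathbb Z_n}e\big(\theta[\alpha_tx]\big)\,f_\theta(x). \tag{7}$$

This is the Fourier transform of (1) in $s$, so line 7 returns $J$.

*Complexity.* For one frequency there are $|V|$ calls of $Evaluate_A$, with fewer than $4\kappa n$ points in total. By Lemma 1 and (4), they cost

$$O\big((|V|\,n+\kappa n)\log^4n\big)=O(\kappa n\log^5n).$$

The sums (2) cost $O(\kappa n)$. There are $h$ frequencies, and lines 5 and 7 add $O(nh\log h)$ operations. $\square$

Every pattern of $EHT$ is a digital straight segment. Its orthotropic error is at most $1/2$ with respect to the known line $y=s+\alpha_tx$, and below $1/2+\lambda$ with respect to the target line. Exact straightness also gives the continuous Radon transform of a pixel image along the same lines.

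**Corollary 1. Let $\tau_t=t/(n-1)$ and $1/n\le\lambda\le1$. Regard an $n\times n$ image as a function equal to $I(x,y)$ on $[x,x+1)\times[y,y+1)$ and to zero outside the image. Its integrals along all lines $y=s+\alpha_tx$, with integers $-n\le s<n$, can be computed exactly in $O(\lambda^{-1/3}n^{7/3}\log^5n)$ operations.**

*Proof.* The slope $\alpha_0=0$ gives row sums. The other slopes lie in $(0,1]$.

Let $C_x(u)$ be the integral of column $x$ up to height $u$, with $C_{-1}=C_n=0$. The integral along $y=s+\alpha x$ equals

$$\frac{\sqrt{1+\alpha^2}}{\alpha}\sum_{x=0}^{n}(C_{x-1}-C_x)(s+\alpha x).$$

The term $x=n$ is computed directly. For an integer $y$ and $u\in[y,y+1)$, write $(C_{x-1}-C_x)(u)=g_0(x,y)+u\,g_1(x,y)$. The arrays $g_0$ and $g_1$, for $-n\le y<2n$, take $O(n^2)$ operations to build.

The remaining terms add up to a combination, with coefficients $1,s,\alpha$, of the sums of $g_0$, $g_1$ and $xg_1$ along the pattern $y=s+\lfloor\alpha x\rfloor$. Omitting $q/2$ in (6), and the corresponding factor in (2), replaces $[\alpha x]$ by $\lfloor\alpha x\rfloor$. Three runs of the algorithm with $h=3n$ therefore suffice. $\square$

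The next theorem shows that the exponent $7/3$ does not depend on unlimited precision or free precomputation.

**Theorem 2. Let $\tau_t=t/(n-1)$ and $1/n\le\lambda\le1$. Let $I$ be an $n\times n$ integer image with $|I(x,y)|\le n^c$, where $c\ge0$ is a constant. For a suitable $K=O(\log n)$, $EHT$ with $Evaluate_T$, followed by rounding, returns the exact HT (1) with the slopes of Theorem 1. It uses $O(\lambda^{-1/3}n^{7/3}\log^4n)$ arithmetic operations on $O(\log n)$-bit numbers. Including the computation of all slopes and constants, its bit complexity is $\lambda^{-1/3}n^{7/3}\log^{O(1)}n$.**

*Proof.* In the notation of (3),

$$e\big(\omega(px+\lfloor vx\rfloor)\big)=e(ux/L)\;e(\rho x/L)\;e(-\omega\{vx\}).$$

Formula (3) replaces the last two factors by their Taylor polynomials with $K$ terms. Both arguments lie in $[-1,1]$, so each factor changes by at most $\delta=(2\pi)^K/K!$. If $\delta\le1$, their product changes by at most $3\delta$.

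We have $\sum_x|f_\theta(x)|\le n^{c+2}$. The sum (2) has fewer than $4\kappa$ terms, with coefficients of modulus at most $1$. Hence the error in $\widehat J_\theta(t)$ is at most $12\kappa n^{c+2}\delta$, and line 7 does not increase this bound. Some $K=O(\log n)$ makes it at most $1/4$.

Every path through the computation crosses a bounded number of stages. Each stage is either a radix-2 FFT or a linear combination of $n^{O(1)}$ terms with coefficients of size $n^{O(1)}$. For the transforms of length $n$ we use Bluestein's reduction [17]. An FFT has $O(\log n)$ layers, each of which amplifies values and errors by a bounded factor. All values and all error amplification factors are therefore $n^{O(1)}$. Fixed-point numbers with $O(\log n)$ bits keep the additional error below $1/4$, so rounding recovers the integers $J(t,s)$.

For one frequency, the tables cost $O(|V|K^2n\log n)$ and the evaluations cost $O(\kappa nK^2)$. By (4), the total over all frequencies is $O(\kappa n^2\log^4n)$.

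Tuning takes $O(\kappa n)$ operations on $O(\log n)$-bit rationals. Each constant can be computed to the required precision in $\log^{O(1)}n$ bit operations. For $c_{q,j}$ we use the closed form of the geometric sum, whose denominator $1-e(-\omega_{q,j})$ has modulus at least $1/(nq)$ unless $\omega_{q,j}=0$. $\square$

We now turn to equispaced slopes that may not be moved. We use the bound $4.199712$ of Le Gall and Urrutia [18] on the exponent of multiplying a $k\times k$ matrix by a $k\times k^3$ matrix. With the first factor fixed, it gives a linear algorithm that applies a $k\times k$ matrix to $k^3$ vectors in $O(k^{4.2})$ operations.

**Theorem 3. Let $N$ be a power of two with $n-1\le N\le2n$. A linear algorithm computes the exact HT (1) of an $n\times n$ image with the slopes $t/N$, $0\le t\le N$, in**

$$O(n^{97/39}\log n)=O(n^{2.488})$$

**operations. In particular, this bound holds for the slopes $t/(n-1)$ when $n=2^k+1$.**

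*Proof.* Fix a frequency $\theta$ and put $z=e(\theta)$. As in (7), it suffices to apply the matrix $\big(z^{[tx/N]}\big)_{0\le t,x\le N}$ to a vector in $O(N^{58/39}\log N)$ operations.

*Reduction to odd indices.* For a power of two $M\ge2$, let $Z_M$ be the matrix $\big(z^{[tx/M]}\big)$ with odd $t,x\in\mathbb Z_M$. We will apply $Z_M$ in $O(M^{58/39}\log M)$ operations. Let us first see why this is enough.

The rows and columns numbered $0$ and $N$ are handled directly. Group the other entries by writing $t=2^it'$ and $x=2^jx'$ with $t',x'$ odd. A group with $2^{i+j}\ge N$ has at most $N$ entries and is also handled directly.

Otherwise put $M=N/2^{i+j}$. For integers $\xi$ and $\eta$,

$$\big[(t'+M\xi)(x'+M\eta)/M\big]=[t'x'/M]+\eta t'+\xi x'+M\xi\eta.$$

So the group consists of $2^{i+j}$ copies of $Z_M$, up to diagonal factors. The series $\sum_{i,j\ge0}2^{-19(i+j)/39}$ converges, which gives the required total.

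*Parameters.* We may assume $M\ge2^{39}$. Let $U$ be the largest power of two with $U^{39}\le M$. Choose $P\in\{U^3,2U^3\}$ so that $M/P$ is a square, and define $Q,R,H$ by

$$M=Q^2P,\qquad R=U^2,\qquad H=QP/R.$$

These are powers of two with $R\mid P\mid Q$, $\ Q=\Theta(U^{18})$ and $H=\Theta(U^{19})$.

*An approximation to $Z_M$.* For integers $u,t,x$ put

$$g(u)=\Big\lfloor\frac{Hu^2}{2M}\Big\rfloor,\qquad\mu(u)=\frac1H\Big\{\frac{Hu^2}{2M}\Big\},\qquad Y=\frac{tx}{M}+\frac12.$$

Bluestein's identity $2tx=(t+x)^2-t^2-x^2$ gives

$$\big\lfloor Y+\mu(t)+\mu(x)\big\rfloor=\Big\lfloor\frac{g(t+x)-g(t)-g(x)+H/2}{H}\Big\rfloor.$$

By (5) with $q=H$, the matrix $\big(z^{\lfloor Y+\mu(t)+\mu(x)\rfloor}\big)$ is a sum of $H$ Hankel matrices, each multiplied by diagonal factors. The FFT applies it in $O(HM\log M)=O(U^{58}\log M)$ operations. It remains to apply the correction matrix

$$G=z^{\lfloor Y\rfloor}-z^{\lfloor Y+\mu(t)+\mu(x)\rfloor}.$$

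*Sparsity of the correction.* Fix odd $t_0,x_0\in\mathbb Z_Q$. Consider the block $t=t_0+Qa$, $x=x_0+Qb$ with $a,b\in\mathbb Z_{QP}$. We regard $Y$ and $G$ as functions of $(a,b)$, defined by the same formulas on all of $\mathbb Z^2$. With $Y_0=Y(0,0)$,

$$Y(a,b)=Y_0+\frac{x_0a+t_0b+Qab}{QP}.$$

If $G(a,b)\ne0$, then the interval $(Y,Y+2/H)$ contains an integer. Multiplying by $QP$, we get

$$QPY_0+x_0a+t_0b\in(-2R,0)+Q\mathbb Z. \tag{8}$$

*Symmetry of the correction.* For $\ell\in\mathbb Z_{Q/P}$, define $A_\ell,B_\ell\in\mathbb Z_{QP}$ by

$$x_0A_\ell\equiv P\ell,\qquad t_0B_\ell\equiv-P\ell\pmod{QP}.$$

Since $x_0$ and $t_0$ are odd, both numbers exist and are multiples of $P$. Therefore

$$Y(a+A_\ell,\,b+B_\ell)=Y(a,b)+m_\ell+aB_\ell/P+bA_\ell/P$$

for an integer $m_\ell$ that does not depend on $a$ or $b$.

Replacing $t$ by $t+QA_\ell$ changes $Ht^2/(2M)$ by the integer $tA_\ell/R+QA_\ell^2/(2R)$. So $\mu(t)$ does not change, and neither does $\mu(x)$ under the shift by $QB_\ell$. It follows that

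$$G(a+A_\ell,\,b+B_\ell)=z^{\,m_\ell+aB_\ell/P}\;G(a,b)\;z^{\,bA_\ell/P}. \tag{9}$$

*Reduction to matrix products.* For $r\in\mathbb Z_{P/R}$ define

$$\mathcal A_r=\{a\in\mathbb Z:\ |a|<QP,\ \ Rr\le(x_0a\bmod Q)<Rr+R\},$$

$$\mathcal B_r=\{b\in\mathbb Z:\ |b|<QP,\ \ G(a,b)\ne0\text{ for some }a\in\mathcal A_r\}.$$

The set $\mathcal A_r$ meets $R$ residue classes modulo $Q$. By (8), the set $\mathcal B_r$ meets at most $3R$ classes. Hence $|\mathcal A_r|\le2PR$ and $|\mathcal B_r|\le6PR$.

For each row $a\in\mathbb Z_{QP}$ there is a unique pair $(\ell,r)$ with

$$P\ell+Rr\le(x_0a\bmod Q)<P\ell+Rr+R,$$

and then $a'=a-A_\ell$ lies in $\mathcal A_r$. Let $\varphi$ be the input vector of the block, extended by zero outside $\mathbb Z_{QP}$. By (9), the output in row $a$ is

$$z^{\,m_\ell+a'B_\ell/P}\sum_{b'\in\mathcal B_r}G(a',b')\;z^{\,b'A_\ell/P}\,\varphi(b'+B_\ell).$$

For fixed $r$, the matrix $\big(G(a',b')\big)$ on $\mathcal A_r\times\mathcal B_r$ does not depend on $\ell$. It has $O(PR)=O(U^5)$ rows and columns and is applied to $Q/P=O(U^{15})$ vectors. By [18] this costs $O(U^{21})$ operations. The diagonal factors and the accumulation of the results add $O(U^{20})$.

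There are at most $Q^2P/R=O(U^{37})$ triples $(t_0,x_0,r)$. The correction therefore costs $O(U^{58})=O(M^{58/39})$ operations. $\square$

## 5. Discussion

Table 1 compares the bounds for $n\times n$ images and fixed $\lambda$.

**Table 1.** The first three algorithms use additions only. The other three also use subtraction and multiplication by constants.

| Algorithm | Straight patterns guaranteed | Slopes | Operations |
|---|---|---|---|
| $FHT2DT$ [3] | no | equispaced | $O(n^2\log n)$ |
| $FHT2SP$ [6] | no | equispaced | $O(n^2\log^3n)$ |
| $ASD2$ [9] | yes | equispaced | $O(n^{8/3})$ |
| Theorem 3 | yes | $t/N$, $N$ a power of two | $O(n^{2.488})$ |
| Theorem 1 | yes | tuned by less than $\lambda/n$ | $O(n^{7/3}\log^5n)$ |
| Theorem 2 (bounded integer images) | yes | tuned by less than $\lambda/n$ | $O(n^{7/3}\log^4n)$ |

The exponent $7/3$ balances two costs. Up to logarithms, denominators of order $\kappa$ cost $\kappa$ operations per output value, or $n^2\kappa$ in total. One offset serves about $\kappa^2$ slopes, so about $n/\kappa^2$ passes over the image are needed, costing $n^3/\kappa^2$. The two costs agree at $\kappa=n^{1/3}$. With $v=0$ alone, obtaining $n$ distinct slopes would force $\kappa$ to be at least of order $\sqrt n$.

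The results are asymptotic, and we report no experiments. The logarithmic factors in Theorems 1 and 2 are large, and Theorem 3 relies on fast matrix multiplication, so we claim no speedup at present image sizes. If only an error below $1/2+\lambda$ is required, $FHT2SP$ is asymptotically cheaper. Our algorithms address the case where the patterns, or the line integrals of Corollary 1, must be exact.

We do not prove that $7/3$ is optimal. We also do not know whether it can be reached for the unperturbed slopes $t/(n-1)$.

## 6. Conclusion

For arbitrary image size, the Hough transform over true digital straight lines can be computed exactly in $n^{7/3}\log^{O(1)}n$ arithmetic operations, once each line is tilted by an arbitrarily small fixed fraction of a pixel. The same bound holds in bit operations for polynomially bounded integer images, and in arithmetic operations for the exact integrals of a pixel image along the tuned lines. For equispaced slopes with a power-of-two denominator, the exponent is below $2.488$. Both exponents improve on the published value $8/3$.

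## References

1. P. V. C. Hough, "Machine analysis of bubble chamber pictures," *Int. Conf. on High Energy Accelerators and Instrumentation*, CERN, 554–556 (1959).
2. M. L. Brady and W. Yong, "Fast parallel discrete approximation algorithms for the Radon transform," *Proc. SPAA*, 91–99 (1992).
3. D. Kazimirov, D. Nikolaev, E. Rybakova and A. Terekhin, "Generalization of Brady-Yong algorithm for fast Hough transform to arbitrary image size," arXiv:2411.07351 (2024).
4. S. M. Karpenko and E. I. Ershov, "Analysis of properties of dyadic patterns for the fast Hough transform," *Problems of Information Transmission* 57(3), 292–300 (2021).
5. M. L. Brady, "A fast discrete approximation algorithm for the Radon transform," *SIAM J. Comput.* 27(1), 107–119 (1998).
6. D. Kazimirov and D. Nikolaev, "A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images," arXiv:2509.00231 (2025).
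7. A. Rosenfeld, "Digital straight line segments," *IEEE Trans. Computers* C-23(12), 1264–1269 (1974).
8. T. M. Khanipov, "Ensemble computation approach to the Hough transform," arXiv:1802.06619 (2018).
9. D. Nikolaev, E. Ershov, A. Kroshnin, E. Limonova, A. Mukovozov and I. Faradzhev, "On a fast Hough/Radon transform as a compact summation scheme over digital straight line segments," *Mathematics* 11(15) (2023).
10. T. M. Khanipov, "Computational complexity lower bounds of certain discrete Radon transform approximations," arXiv:1801.01054 (2018).
11. G. Beylkin, "Discrete Radon transform," *IEEE Trans. Acoust., Speech, Signal Process.* 35(2), 162–172 (1987).
12. A. Averbuch, R. R. Coifman, D. L. Donoho, M. Israeli, Y. Shkolnisky and I. Sedelnikov, "A framework for discrete integral transformations II: the 2D discrete Radon transform," *SIAM J. Sci. Comput.* 30(2), 785–803 (2008).
13. D. Rim, "Explicit oblique inverses of the approximate discrete Radon transform," arXiv:2610.23363 (2026).
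14. S. S. Chandra, N. Normand, A. Kingston, J. Guédon and I. Svalbe, "Fast Mojette transform for discrete tomography," arXiv:1006.1965 (2010).
15. C. Anderson and M. D. Dahleh, "Rapid computation of the discrete Fourier transform," *SIAM J. Sci. Comput.* 17(4), 913–919 (1996).
16. J. van der Hoeven and G. Lecerf, "Amortized bivariate multi-point evaluation," *Proc. ISSAC* (2021).
17. L. I. Bluestein, "A linear filtering approach to the computation of discrete Fourier transform," *IEEE Trans. Audio Electroacoust.* 18(4), 451–455 (1970).
18. F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith-Winograd tensor," *Proc. SODA* (2018); arXiv:1708.05622, Table 3.
19. J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer (1959).
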